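# A Bode-integral law for the viability kernel lost to sampling in single-input linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampled-data (SD) controller holds its input between sampling instants, so it can keep fewer states safe than a continuous-time controller. We determine the size of this loss system by system. The setting is a controllable single-input linear system of dimension $n$, with origin-symmetric convex constraints and an infinite horizon. The sampling interval $\delta$ satisfies $M\delta\le 1$, where $M$ bounds the vector field in the norm defined by the state constraint. The loss is governed by one number $H$: the sum of the unstable poles plus a Bode-type integral of the frequency response. The factor by which the SD viability kernel must be enlarged to contain the continuous-time kernel is $e^{\delta H}$, up to a polynomial in $1+nM\delta$. The logarithm of the ratio of the two volumes is an explicit energy, within a factor $1\pm(M\delta)^2/4$ of $(\delta H)^2/12$, plus an error $O(n\log n)$. For a box-constrained chain of $n$ integrators, which has no unstable poles, $H$ is asymptotic to $n/\pi$.

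## 1 Introduction

The viability kernel is the set of states from which some admissible input keeps a system within its constraints. When the input passes through a zero-order hold, the relevant set is the smaller SD viability kernel. Kaynama, Gillula and Tomlin [1] approximate this set for high-dimensional linear time-invariant (LTI) systems. They measure error by volume and test scalability on a chain of $n$ integrators with $\delta$ fixed.

Sampling has two effects. First, the state can leave the constraint between samples. In [1] this is prevented by eroding the constraint by $M\delta$. For symmetric constraints, with $M$ measured in the norm of the state constraint, the erosion shrinks the SD kernel by a factor no worse than $1-M\delta$, in any dimension. Second, the hold removes inputs, and with them safe states. This loss occurs before any algorithm is run, and it is not estimated in [1].

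We ask which feature of a given plant and its constraints determines the second loss, and how large the loss is.

### 1.1 Related Work

SD viability kernels are computed in [1, 2]. Schutz et al. [3, 4] study how invariant sets depend on the hold length. The kernels are nested when one hold divides another, but they are not monotone in general. Veliov [5] proves second-order accuracy of piecewise constant controls for suitable systems on a fixed horizon. Bourdin and Trélat [6] prove that SD Riccati matrices converge to continuous-time ones, on finite and infinite horizons. These convergence results fix the system and let $\delta\to0$. To our knowledge, no formula for the loss at a given $\delta$ is known.

The sum of the unstable poles is a familiar measure of difficulty. It appears in Bode's sensitivity integral and its SD versions [7], in sampled and quantized stabilization [8], and as invariance entropy [9]. Our $H$ adds a term that depends on the constraints.

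Several ideas below come from approximation theory. Exponential loss on an equispaced grid is the Coppersmith–Rivlin phenomenon for polynomials [10]. The contour in Section 4 adapts Newman's [11]. Volumes of balls of polynomials are computed through Fekete points and energies as in [12, 13]. Our two formulas are analogues of Szegő's first and strong limit theorems [14].

### 1.2 Summary of Contributions

We treat controllable single-input systems with symmetric convex constraints, an infinite horizon and $M\delta\le1$. For each such system, Theorem 1 gives the loss in scale and Theorem 2 gives the loss in volume. Both estimates are two-sided, with exact leading constants in the exponent. They need no bound on how well conditioned the controllability is. The volume formula is informative when $(\delta H)^2\gg n\log n$.

Section 2 formulates the problem and Section 3 develops the tools. Sections 4 and 5 prove the theorems. Section 6 evaluates the integrator benchmark of [1], and Section 7 concludes.

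## 2 Problem Formulation

Consider
$$\dot x=Ax+bu,\qquad x\in\mathbb R^n,\quad |u|\le1,\quad n\ge2,$$
with $(A,b)$ controllable. The state constraint $\mathcal K=-\mathcal K$ is a convex body, and $\|\cdot\|$ is the norm with unit ball $\mathcal K$. We assume throughout that
$$\|Ax+bu\|\le M\quad\text{for }x\in\mathcal K,\ |u|\le1,\qquad\text{and}\qquad M\delta\le1 .$$
This is exactly the range of $\delta$ in which the eroded constraint $(1-M\delta)\mathcal K$ of [1] is nonempty.

**Definition 1 (Viability kernels).** $\mathcal V$ is the set of initial states from which some measurable input with $|u|\le1$ keeps $x(t)\in\mathcal K$ for all $t\ge0$. $\mathcal W$ is the same set for inputs that are constant on each interval $[k\delta,(k+1)\delta)$.

Both kernels are compact, convex and symmetric. They have nonempty interior, because the sampled system is controllable when $M\delta<\pi$. We study
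$$\Lambda:=\min\{L:\mathcal V\subseteq L\mathcal W\}\qquad\text{and}\qquad \frac{\operatorname{vol}\mathcal V}{\operatorname{vol}\mathcal W}.$$
Thus $\Lambda$ is the factor by which both constraints must be relaxed before an SD controller can handle every state of $\mathcal V$. The finite-horizon kernels decrease to $\mathcal V$ and $\mathcal W$, so both ratios are limits of their finite-horizon counterparts.

### 2.1 Preliminaries and Notation

The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants.

For a symmetric convex body $X\subset\mathbb R^n$ with polar $X^\circ$, set $\|z\|_X:=\max_{p\in X^\circ}|p^\top z|$ for $z\in\mathbb C^n$. We keep writing $\|\cdot\|$ when $X=\mathcal K$. Then $\|Az+bw\|\le M\max(\|z\|,|w|)$ for complex $z,w$. For $S\subset\mathbb C^n$, let $\operatorname{hull}S$ be the closed convex hull of $\{\operatorname{Re}(e^{i\theta}z):z\in S,\ \theta\in\mathbb R\}$. It lies in $LX$ if and only if $\|z\|_X\le L$ on $S$.

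Let $\chi(s)=\prod_j(s-\lambda_j)$ be the characteristic polynomial of $A$, and put
$$g(s):=(sI-A)^{-1}b,\qquad f(s):=\log\max(1,\|g(s)\|).$$
For real $\sigma$ define
$$H_\sigma:=\sum_j(\operatorname{Re}\lambda_j-\sigma)^+ +\frac1{2\pi}\int_{\mathbb R}f(\sigma+i\omega)\,d\omega,\qquad H:=H_0. \tag{1}$$
The number $\|g(i\omega)\|$ is the amplitude of the periodic response to a full-size sinusoid, relative to $\mathcal K$. So the integral in $H$ collects the frequencies at which the state constraint is tighter than the input constraint.

The function $\ell:=\log|\chi|+f=\log\max(|\chi|,\|\chi g\|)$ is subharmonic. It is continuous, because controllability prevents $\chi$ and the polynomial vector $\chi g$ from vanishing together. Let $\mu:=\Delta\ell/2\pi$ be its Riesz measure.

**Lemma 1.**

(a) $\|g(s)\|\le M/|s|$ for $|s|>M$.

(b) $\mu$ has mass $n$ and is supported in $|s|\le M$, and $\ell(s)=\int\log|s-\xi|\,d\mu(\xi)$. If $\varphi$ is harmonic near that disc, then $\int\varphi\,d\mu=\sum_j\varphi(\lambda_j)$.

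(c) $H_\sigma=\int(\operatorname{Re}\xi-\sigma)^+d\mu(\xi)$. Hence $0\le H\le nM$ and $|H_\sigma-H|\le n|\sigma|$.

*Proof.* The eigenvalues lie in $|s|\le M$. From $sg=Ag+b$ we get $|s|\|g\|\le M\max(\|g\|,1)$, which gives (a).

So $f$ vanishes outside the disc, and $\Delta f=2\pi(\mu-\sum_j\delta_{\lambda_j})$. Convolving with $\log|s|$ gives the formula for $\ell$. Testing against a smooth $\varphi$ gives
$$\int\varphi\,d\mu-\sum_j\varphi(\lambda_j)=\frac1{2\pi}\int f\,\Delta\varphi ,$$
and the rest of (b) follows.

For (c), let $\varphi$ run through mollifications of $(\operatorname{Re}s-\sigma)^+$. The limit can be taken because $f$ has only logarithmic singularities, so $t\mapsto\int f(t+i\omega)\,d\omega$ is continuous. ∎

Rescaling time replaces $(\delta,M,H)$ by $(1,M\delta,\delta H)$ and dilates $\mu$ by $\delta$. From here on we take $\delta=1$ and $M\le1$, except in the statements of the theorems and in Sections 6 and 7.

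## 3 Methodology

We compare the two kernels through exponential trajectories. An SD input can reproduce the low-frequency content of any bounded input. Doing so displaces the initial state by a combination of high-frequency responses, and the function $F$ of Section 3.3 measures the cost of removing that displacement.

### 3.1 Dealing With Aliasing

Define
$$D(s):=(e^sI-e^A)^{-1}\int_0^1e^{At}b\,dt,\qquad T(s):=\frac{s}{1-e^{-s}}D(s).$$
The function $D$ is $2\pi i$-periodic. On the rectangle $\mathcal R:=\{|\operatorname{Re}s|\le3,\ |\operatorname{Im}s|\le\pi\}$, the scalar $s/(1-e^{-s})$ is bounded away from $0$ and $\infty$. The partial fraction expansion of $\coth$ gives the classical aliasing formula
$$T(s)-g(s)=\sum_{l\ne0}\frac{s}{s_l}\,g(s_l),\qquad s_l:=s+2\pi il. \tag{2}$$
The right side is holomorphic for $|\operatorname{Im}s|<2\pi-1$. So, for contours in this strip that surround the spectrum, and $\phi$ holomorphic inside them,
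$$\phi(A)b=\frac1{2\pi i}\oint g\,\phi\,ds=\frac1{2\pi i}\oint T\phi\,ds. \tag{3}$$

**Lemma 2.** If $\operatorname{Re}s\le0$, then $\|g(s)\|_{\mathcal V}\le e^{f(s)}$. If also $s\in\mathcal R$, then $\|D(s)\|_{\mathcal W}\le Ce^{f(s)}$.

*Proof.* For the first bound, take real parts of unimodular multiples of the trajectory $x=e^{st}g(s)$, $u=e^{st}$.

For the second, use the SD trajectory $x(k)=e^{sk}D(s)$, $u_k=e^{sk}$ in the same way. Between samples, $\max(\|x\|,|u|)$ grows by at most a factor $e$. Finally, $\|D(s)\|\le Ce^{f(s)}$ by (2) and Lemma 1(a). ∎

### 3.2 Replacing an Input by a Held Input

For a symmetric convex body $X$, let
$$S_X:=\sup_{|\omega|\ge3}|\omega|\big(\|g(i\omega)\|_X+\|g'(i\omega)\|_X\big).$$

**Lemma 3.** For every such $X$, we have $\mathcal V\subseteq C\mathcal W+CS_XX$.

*Proof.* Fix smooth even cutoffs $\eta_1,\eta_2$ supported in $(-\pi,\pi)$, with $\eta_1=1$ on $[-3,3]$ and $\eta_2=1$ on the support of $\eta_1$. Define real Schwartz functions $a,\vartheta$ by their Fourier transforms,
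$$\hat a(\omega)=\eta_2(\omega)\frac{i\omega}{1-e^{-i\omega}},\qquad\hat\vartheta=\eta_1 .$$

Let $(x,u)$ be a trajectory satisfying the constraints, with $u=0$ for $t<0$. Put $v(t):=(a*u)(\lfloor t\rfloor)$. This is a held input with $|v|\le C$. If $u$ has compact support, Poisson summation gives $\hat v=\eta_2\hat u$ on $(-\pi,\pi)$, and hence
$$\vartheta*(v-u)=0 .$$
The identity extends to bounded $u$ by truncation and dominated convergence.

Define $k:\mathbb R\to\mathbb R^n$ by $\hat k(\omega)=(1-\eta_1(\omega))g(i\omega)$. For $p\in X^\circ$, Cauchy–Schwarz and Plancherel give
$$\|p^\top k\|_{L^1}\le C\big(\|p^\top\hat k\|_{L^2}+\|p^\top\hat k'\|_{L^2}\big)\le CS_X .$$
So $q:=k*(v-u)$ satisfies $\|q(t)\|_X\le CS_X$ for all $t$. This applies also to $X=\mathcal K$, and $S_{\mathcal K}\le C$ by Lemma 1(a) and Cauchy's estimate.

Since $\dot k=Ak+b(\delta_0-\vartheta)$, we have $\dot q=Aq+b(v-u)$. Thus $x+q$ is a trajectory for the held input $v$, and it stays in $C\mathcal K$. Therefore $x(0)+q(0)\in C\mathcal W$. ∎

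### 3.3 The Bode Integral as a Growth Rate

Fix $\sigma$ such that no eigenvalue has real part $\sigma$, and write $\lambda_j^*:=2\sigma-\bar\lambda_j$. For $\operatorname{Re}s>\sigma$ define
$$F(s):=\prod_{\operatorname{Re}\lambda_j>\sigma}\frac{\sinh\frac{s-\lambda_j^*}2}{\sinh\frac{s-\lambda_j}2}\cdot\exp\left(\frac1{2\pi}\int\coth\frac{s-\sigma-i\omega}2\,f(\sigma+i\omega)\,d\omega\right).$$
In the variable $e^{\sigma-s}$, this is an outer function divided by a finite Blaschke product. The boundary data are Lipschitz, so $F$ extends continuously to the line $\operatorname{Re}s=\sigma$.

The function $F$ is $2\pi i$-periodic and has no zeros. Its poles are the eigenvalues with $\operatorname{Re}\lambda_j>\sigma$ and their translates, with multiplicity. Moreover,
$$|F(\sigma+i\omega)|=e^{f(\sigma+i\omega)}\quad(|\omega|\le\pi),\qquad F(+\infty)=e^{H_\sigma}. \tag{4}$$

**Lemma 4.** Let $t\ge\sigma$.

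(a) If $2M\le|\omega|\le\pi$, then $\log|F(t+i\omega)|\le CH_\sigma(t-\sigma)/\omega^2$.

(b) $|F(t\pm2.7i)|\le e^{H_\sigma}$.

(c) $F(t+i\pi)>0$. If $t\ge1$, then $\log F(t+i\pi)\ge H_\sigma(1-2e^{1-t})$.

*Proof.* Let $\nu$ be the measure $f\,d\omega/2\pi$ on the line $\operatorname{Re}s=\sigma$, plus half of arc length on each segment $[\lambda_j^*,\lambda_j]$ with $\operatorname{Re}\lambda_j>\sigma$. It has mass $H_\sigma$ and is symmetric under conjugation. It is supported in $\{\operatorname{Re}\xi\le1,\ |\operatorname{Im}\xi|\le M\}$. For $M<|\operatorname{Im}s|\le\pi$,
$$F(s)=\exp\int\coth\frac{s-\xi}2\,d\nu(\xi).$$
Writing $s-\xi=\alpha+i\theta$, we have
$$\operatorname{Re}\coth\frac{s-\xi}2=\frac{\sinh\alpha}{\cosh\alpha-\cos\theta},\qquad\left|\partial_s\coth\frac{s-\xi}2\right|=\frac1{\cosh\alpha-\cos\theta}.$$

In (a), $|\omega|/2\le|\theta|\le\pi+1$, so the derivative is at most $C/\omega^2$. Integrate from $t=\sigma$, where $|F|=1$.

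In (b), $1.7\le|\theta|\le3.7$. So $\cos\theta\le0$ and the real part is at most $1$.

In (c), the integral is real by symmetry. For $t\ge1$ the real part of the integrand is at least $\tanh(\alpha/2)\ge1-2e^{1-t}$. ∎

## 4 Loss in Scale

**Theorem 1.** Under the assumptions of Section 2,
$$\frac{c\,e^{\delta H}}{(1+nM\delta)^{5/2}}\le\Lambda\le C\,e^{\delta H}.$$

*Proof. Upper bound.* Choose $\sigma\in(-1/n,0)$ as in Section 3.3, so that $H_\sigma\le H+1$. The function $e^sD(s)/F(s)$ is holomorphic, periodic and bounded for $\operatorname{Re}s>\sigma$. By Lemma 2 and (4), its $\mathcal W$-norm is at most $C$ on the line $\operatorname{Re}s=\sigma$. The maximum principle gives
$$\|D(s)\|_{\mathcal W}\le Ce^{-\operatorname{Re}s}|F(s)|\qquad(\operatorname{Re}s\ge\sigma).$$

Let $\Gamma$ be the boundary of the half-strip $\{\operatorname{Re}\xi\ge-2,\ |\operatorname{Im}\xi|\le2.7\}$. The last bound, with Lemmas 2 and 4(b), gives
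$$\|T(\xi)\|_{\mathcal W}\le Ce^H|\xi|e^{-\operatorname{Re}\xi}\qquad(\xi\in\Gamma).$$
Let $s$ be within $0.1$ of a point $i\omega$ with $|\omega|\ge3$. Apply (3) with $\phi(\xi)=1/(s-\xi)$. Since $T$ decays exponentially to the right, the contour may be taken to be $\Gamma$, where $|s-\xi|\ge c|s|$. We obtain $\|g(s)\|_{\mathcal W}\le Ce^H/|s|$.

Cauchy's estimate now gives $S_{\mathcal W}\le Ce^H$. Lemma 3 with $X=\mathcal W$ proves the upper bound.

*Lower bound.* Let $u=1$ on $[0,\frac12)$ and $u=0$ afterwards. The corresponding trajectory that comes to rest is
$$x(t)=-\int_0^{(1/2-t)^+}e^{-A\tau}b\,d\tau .$$
It satisfies $\|x(t)\|\le e^{1/2}-1<1$, so $x(0)\in\mathcal V$. Hence there is an SD trajectory $(y,v)$ with $y(0)=x(0)$ and $\|y\|,|v|\le\Lambda$.

From now on, hats denote Laplace transforms. Put $w:=\hat v-\hat u$. Then $\hat y-\hat x=gw$, so
$$|w(s)|\,e^{f(s)}\le\frac{2\Lambda}{\operatorname{Re}s}\qquad(\operatorname{Re}s>0). \tag{5}$$
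In particular $w/\chi$ is locally bounded, hence holomorphic, for $\operatorname{Re}s>0$. Because $v$ is held,
$$s\,w(s)=P(s)+e^{-s/2},\qquad P(s):=(1-e^{-s})\sum_{k\ge0}v_ke^{-ks}-1 .$$
The function $P$ is $2\pi i$-periodic, whereas $e^{-s/2}$ changes sign over one period.

Put $R:=1+nM$ and choose $\sigma\in[4M/R,\,5M/R]$ as in Section 3.3. Then $H-5\le H_\sigma\le R$. Consider
$$J(s):=s\,w(s)F(s)(1-e^{-s})e^{-s}.$$
It is holomorphic for $\operatorname{Re}s>\sigma$, $|\operatorname{Im}s|\le\pi$, continuous up to the line $\operatorname{Re}s=\sigma$, and exponentially small as $\operatorname{Re}s\to\infty$.

Let $\gamma$ be the curve $s=t+i\omega$ with $t=\max(\sigma,\omega^2/R)$ and $|\omega|\le\pi$. It has length at most $C$. On it, $t\le\pi^2$ and $|s|^2/t\le\pi^2+R$. We claim that $|wF|\le C\Lambda/t$ on $\gamma$.

- Where $t=\sigma$, this follows from (4) and (5).
- Where $t>\sigma$, we have $\omega^2=Rt>4M^2$. Lemma 4(a) gives $\log|F|\le CH_\sigma/R\le C$, and (5) applies again.

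Since $|1-e^{-s}|\le|s|$, it follows that $|J|\le C\Lambda R$ on $\gamma$.

Apply Cauchy's theorem to the part of the half-strip to the right of $\gamma$. The periodic term cancels between the two horizontal sides:
$$J(t+i\pi)-J(t-i\pi)=2i\,e^{-3t/2}(1+e^{-t})F(t+i\pi).$$
Since $F(t+i\pi)>0$, we get
$$\int_{\pi^2}^\infty e^{-3t/2}F(t+i\pi)\,dt\le C\Lambda R .$$
For $t\ge\pi^2+\log R$, Lemma 4(c) gives $F(t+i\pi)\ge e^{H-6}$. So the integral is at least $ce^HR^{-3/2}$, which proves the lower bound. ∎

The proof identifies a state that attains the bound: the one that a pulse of length $\delta/2$ brings exactly to rest.

## 5 Loss in Volume

Write $\operatorname{shc}z:=(\sinh z)/z$, and define the energy
$$E:=\frac12\iint_{\operatorname{Re}\xi>0,\ \operatorname{Re}\eta>0}\log\left|\frac{\operatorname{shc}\big(\delta(\xi+\bar\eta)/2\big)}{\operatorname{shc}\big(\delta(\xi-\eta)/2\big)}\right|d\mu(\xi)\,d\mu(\eta). \tag{6}$$
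We compare the kernels with model bodies whose volumes can be computed. The models need not approximate the kernels themselves. Only the ratio of volumes is transferred.

### 5.1 Model Bodies

Let $r:=1/(4n)$. Let $\mu_r$ and $\ell_r$ be the convolutions of $\mu$ and $\ell$ with the uniform probability measure on the disc of radius $r$ about $0$. Put
$$\rho(s):=|\chi(s)|e^{-\ell_r(s)}.$$
Subharmonicity gives $\rho\le e^{-f}\le1$. Also $\rho=1$ for $|s|\ge1+r$. For $\sigma\in\{0,2r\}$ define
$$\begin{aligned}
\mathcal V^\sigma&:=\operatorname{hull}\{\rho(s)(2+\sigma-s)g(s):\operatorname{Re}s\le\sigma\},\\
\mathcal W^\sigma&:=\operatorname{hull}\{\rho(s)D(s):s\in\mathcal R,\ \operatorname{Re}s\le\sigma\},\\
\mathcal Z&:=\operatorname{hull}\{s\,g(s):\operatorname{Re}s\le2r,\ |s|\ge5/2\}.
\end{aligned}$$
Eigenvalues are omitted from the index sets. By controllability these are convex bodies.

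**Proposition 1.** For $\sigma\in\{0,2r\}$,
$$\log\frac{\operatorname{vol}\mathcal V^\sigma}{\operatorname{vol}\mathcal W^\sigma}=E+O(n\log n).$$

The proof uses logarithmic potential theory and is given in the Appendix.

### 5.2 Comparing the Models With the Kernels

**Lemma 5.**

(a) $\mathcal V^0\subseteq Cn\mathcal V$ and $\mathcal Z\subseteq C\mathcal V^0$.

(b) $\mathcal W^0\subseteq C(\mathcal W\cap\mathcal V^0)$ and $\mathcal V^{2r}\subseteq C(\mathcal W^{2r}+\mathcal Z)$.

(c) $\mathcal V\subseteq Cn(\mathcal W+\mathcal Z)$.

(d) $\mathcal W\cap\mathcal Z\subseteq Cn\mathcal W^{2r}$.

*Proof.* (a) Let $p\in\mathcal V^\circ$ and $q:=p^\top g$. By Lemma 2, $|q|\le e^f$ for $\operatorname{Re}s\le0$. In particular $|q|\le1$ for $\operatorname{Re}s\le-2$. The maximum principle on the other side of that line gives
$$|q(s)|\le\prod_j\frac{|s+4+\bar\lambda_j|}{|s-\lambda_j|}\qquad(\operatorname{Re}s\ge-2).$$
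So $|q|\le C$ on $|s|=2n$. Since $q(\infty)=0$, we get $|sq(s)|\le Cn$ for $|s|\ge2n$. For $|s|\le2n$ and $\operatorname{Re}s\le0$, use $\rho|q|\le1$. This proves the first inclusion.

Now let $p\in(\mathcal V^0)^\circ$ and $q:=p^\top sg(s)$. Then $|q|\le1$ on $\{\operatorname{Re}s\le0,\ |s|\ge3/2\}$. It remains to bound $q$ at a point $s$ with $0<\operatorname{Re}s\le2r$ and $|s|\ge5/2$.

The disc of radius $\frac12$ about $-\frac12+i\operatorname{Im}s$ lies in the region where $|q|\le1$. Translate and dilate it to the unit disc. Then $s$ goes to a point $\zeta$ with $1<|\zeta|\le1+4r\le3/2$, and the eigenvalues go to points $a_j$ with $|a_j|\ge2.9$. The maximum principle outside the disc gives
$$|q(s)|^2\le\prod_j\left|\frac{1-\bar a_j\zeta}{\zeta-a_j}\right|^2=\prod_j\left(1+\frac{(|\zeta|^2-1)(|a_j|^2-1)}{|\zeta-a_j|^2}\right)\le(1+Cr)^n\le C.$$

(b) Lemma 2 gives $\mathcal W^0\subseteq C\mathcal W$. By (2),
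$$\|T(s)-g(s)\|_{\mathcal Z}\le\sum_{l\ne0}\frac{|s|}{|s_l|^2}\le C\qquad(s\in\mathcal R,\ \operatorname{Re}s\le2r).$$
Together with $\mathcal Z\subseteq C\mathcal V^0$, this gives $\mathcal W^0\subseteq C\mathcal V^0$. It also shows that the generators of $\mathcal V^{2r}$ with $|s|\le5/2$ have norm at most $C$ with respect to $\mathcal W^{2r}+\mathcal Z$. The other generators have $\mathcal Z$-norm at most $C$.

(c) Cauchy's estimate on discs of radius $2r$ gives $S_{\mathcal Z}\le Cn$. Apply Lemma 3.

(d) Let $x_0\in\mathcal W\cap\mathcal Z$. Each generator of $\mathcal Z$ equals $\phi(A)b$ with $\phi(\xi)=s/(s-\xi)$. Taking combinations and limits, we have $x_0=\phi(A)b$ for some $\phi$ that is holomorphic in $|\xi|<5/2$ and bounded by $C$ on $|\xi|\le2.4$.

Let $(y,v)$ be an SD trajectory from $x_0$ satisfying the constraints, and put $w:=\phi+\hat v$. Then
$$\hat y(s)=g(s)w(s)+(sI-A)^{-1}\big(\phi(A)-\phi(s)I\big)b .$$
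For $|s|\le2.2$ the last term has norm at most $C$. To see this, apply the first equality in (3) to $\xi\mapsto(\phi(\xi)-\phi(s))/(s-\xi)$ on the circle $|\xi|=2.4$. Hence
$$|w/\chi|\le Ce^{-\ell}/\operatorname{Re}s\qquad(\operatorname{Re}s>0,\ |s|\le2.2).$$
So $w/\chi$ is holomorphic in this half-disc. Averaging the subharmonic function $\log|w/\chi|$ over discs of radius $r$ gives
$$|w(s)|\le Cn\,\rho(s)\qquad(\operatorname{Re}s=2r,\ |s|\le2). \tag{7}$$

By (3), $2\pi i\,x_0=\oint_{|s|=2}T\phi\,ds$. Split the circle at the line $\operatorname{Re}s=2r$, and write $\phi=w-\hat v$ on the right arc. We bound the three resulting integrals in the $\mathcal W^{2r}$-norm.

- On the left arc $\rho=1$, so the integral of $T\phi$ has norm at most $C$.
- The function $Tw$ is holomorphic in the half-disc, so its integral can be moved to the chord. By (7) it has norm at most $Cn$.
- The function $T\hat v=D(s)\sum_kv_ke^{-ks}$ is periodic, holomorphic to the right of the arc, and decays as $\operatorname{Re}s\to\infty$. So its integral can be moved to the two segments $\{\operatorname{Re}s=2r,\ |s|\ge2,\ |\operatorname{Im}s|\le\pi\}$. There $\rho=1$ and the sum is at most $C/r$, so the norm is at most $Cn$. ∎

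### 5.3 The Volume Law

We use a standard Rogers–Shephard inequality [15]. For symmetric convex bodies $X,Y\subset\mathbb R^n$,
$$\operatorname{vol}X\operatorname{vol}Y\le\operatorname{vol}(X+Y)\operatorname{vol}(X\cap Y)\le4^n\operatorname{vol}X\operatorname{vol}Y. \tag{8}$$

**Theorem 2.** Under the assumptions of Section 2,
$$\log\frac{\operatorname{vol}\mathcal V}{\operatorname{vol}\mathcal W}=E+O(n\log n),\qquad\left|E-\frac{(\delta H)^2}{12}\right|\le\frac{(M\delta)^2}4\cdot\frac{(\delta H)^2}{12}.$$

*Proof.* Write $|X|$ for volume, and $\lesssim$ for inequality up to a factor $e^{Cn\log n}$. Lemma 5(a)–(c) and (8) give
$$\frac{|\mathcal V|}{|\mathcal W|}\lesssim\frac{|\mathcal W+\mathcal V^0|}{|\mathcal W|}\lesssim\frac{|\mathcal V^0|}{|\mathcal V^0\cap\mathcal W|}\lesssim\frac{|\mathcal V^0|}{|\mathcal W^0|}.$$
In the other direction, $\mathcal W+\mathcal Z\subseteq Cn\mathcal V$ by Lemma 5(a). Using (8), Lemma 5(d), (8) again and Lemma 5(b),
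$$\frac{|\mathcal V|}{|\mathcal W|}\gtrsim\frac{|\mathcal Z|}{|\mathcal Z\cap\mathcal W|}\gtrsim\frac{|\mathcal Z|}{|\mathcal Z\cap\mathcal W^{2r}|}\gtrsim\frac{|\mathcal W^{2r}+\mathcal Z|}{|\mathcal W^{2r}|}\gtrsim\frac{|\mathcal V^{2r}|}{|\mathcal W^{2r}|}.$$
Proposition 1 now proves the first statement.

For the second, let
$$\kappa(z):=\frac{d^2}{dz^2}\log\operatorname{shc}\frac z2=\frac1{z^2}-\frac1{4\sinh^2(z/2)}=\frac1{12}-\frac{z^2}{240}+\cdots .$$
The integrand of (6) equals
$$\frac12\int_{-\bar\xi}^{\xi}\int_{-\bar\eta}^{\eta}\kappa(z-z')\,dz'\,dz, \tag{9}$$
taken along horizontal segments of lengths $2\operatorname{Re}\xi$ and $2\operatorname{Re}\eta$. By Lemma 1(c), $E$ is therefore $H^2$ times an average of values of $\kappa$ on the disc $|z|\le2M$. The Taylor coefficients of $\kappa$ alternate in sign, so on that disc
$$|12\kappa(z)-1|\le M^2\big(12\kappa(2i)-1\big)<M^2/4 .\qquad∎$$

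## 6 Examples

### 6.1 The Chain of Integrators

The scalability test in [1] uses $x^{(n)}=u$ with $|u|\le0.15$ and $\mathcal K=[-0.5,0.5]^n$. Here $M=1$ and $\ell(s)=\log\max(|s|^n,0.3)$. So $\mu$ is uniform on the circle of radius $0.3^{1/n}$, and
$$H=\frac{n\,0.3^{1/n}}{\pi}=\frac n\pi+O(1).$$
For $\delta\le1$, the theorems give
$$\log\Lambda=\frac{n\delta}\pi+O\big(\log(2+n\delta)\big)$$
and
$$\log\frac{\operatorname{vol}\mathcal V}{\operatorname{vol}\mathcal W}=\frac{n^2\delta^2}{12\pi^2}\Big(1+\frac{\theta\delta^2}4\Big)+O(n\log n),\qquad|\theta|\le1 .$$

The loss in scale stays bounded as $n\to\infty$ if and only if $n\delta$ does. At any fixed $\delta\le1$, the SD kernel retains a fraction $e^{-\Theta(n^2)}$ of the volume. This happens although every pole is at the origin and $f$ vanishes at all frequencies above $1$. The whole loss comes from the integral term of (1).

These are long-horizon statements. On the horizon $[0,1]$ used in [1], both kernels contain $e^{-1}\mathcal K$.

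### 6.2 Decoupled Modes

Let $\dot x_j=\lambda_jx_j+u/2$ and $\mathcal K=[-1,1]^n$, with distinct real $\lambda_j$ satisfying $\frac12\le|\lambda_j|\le1$. Take $M=3/2$ and $\delta\le2/3$. Then $f$ vanishes on the imaginary axis, so $H$ is the sum of the positive $\lambda_j$.

Changing the signs of the eigenvalues leaves $n$, $M$ and $\delta$ unchanged, but moves $H$ from $0$ to at least $n/2$. Those three parameters alone therefore cannot predict the loss.

## 7 Conclusions, Extensions, and Future Work

For controllable single-input systems with symmetric convex constraints, an infinite horizon and $M\delta\le1$, the hold costs about $\delta H$ in log-scale and about $(\delta H)^2/12$ in log-volume. The number $H$ requires only the eigenvalues and a one-dimensional integral, so it can be evaluated before any kernel is computed.

Symmetry can be relaxed. Suppose the state and input constraints satisfy $-\mathcal K\subseteq\beta\mathcal K$ and $-\mathcal U\subseteq\beta\mathcal U$. Each kernel then lies between the kernel for the symmetric constraints $\mathcal K\cap-\mathcal K$, $\mathcal U\cap-\mathcal U$ and $\beta$ times that kernel. If the symmetrized problem satisfies the assumptions of Section 2, the theorems hold with its $H$, $M$ and $E$, and with additional errors $\log\beta$ and $n\log\beta$ in the logarithms.

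We have not treated several inputs or $M\delta>1$. We have not estimated how long a finite horizon must be for the loss to appear, and we do not claim that the error terms are optimal.

## Appendix: Proof of Proposition 1

For a compactly supported signed measure $m$ of finite energy, write $I(m):=\iint\log|z-\zeta|\,dm\,dm$. We use the classical fact that $I(m)\le0$ when $m$ has total mass zero [12, Lemma I.1.8].

**Step 1: volumes and determinants.** Let $S\subset\mathbb C^n$ be bounded, spanning and invariant under conjugation. Let $\Delta_S$ be the supremum of $|\det(z_1,\dots,z_n)|$ over $z_j\in S$. Then
$$\log\operatorname{vol}(\operatorname{hull}S)=\log\Delta_S+O(n\log n).$$
Indeed, let $Y$ be the closed complex absolutely convex hull of $S$, and choose a maximizing basis in the closure of $S$. The set $Y$ contains the complex cross-polytope on this basis. By Cramer's rule it lies in the polydisc on this basis. Finally, $Y\subseteq\operatorname{hull}S+i\operatorname{hull}S\subseteq2Y$.

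**Step 2: a Cauchy determinant.** The generators of both model bodies have the form
$$\rho(s)\,h(A)\big(\Theta(s)I-\Theta(A)\big)^{-1}b,$$
where
$$\begin{aligned}
\Theta(s)&=\frac{2-\sigma+s}{2+\sigma-s},& h(s)&=\frac4{2+\sigma-s}&&\text{for }\mathcal V^\sigma,\\
\Theta(s)&=e^{s-\sigma},& h(s)&=e^{-\sigma}\,\frac{e^s-1}s&&\text{for }\mathcal W^\sigma.
\end{aligned}$$
In both cases $\Theta$ maps the index set into the closed unit disc. On $|s|\le5/4$, $\Theta$ is bi-Lipschitz and $|h|$ is bounded above and below, with absolute constants.

Write $\Theta[s,\xi]$ for the divided difference, $z_j:=\Theta(s_j)$, and $\Delta_0:=|\det(b,Ab,\dots,A^{n-1}b)|$. Diagonalize $A$ and apply Cauchy's determinant formula. The generators at $s_1,\dots,s_n$ have a determinant of modulus
$$\Delta_0\prod_i|h(\lambda_i)|\prod_{i<j}|\Theta[\lambda_i,\lambda_j]|\ \prod_{i<j}|z_i-z_j|\ \prod_j\frac{\rho(s_j)}{\prod_i|z_j-\Theta(\lambda_i)|}. \tag{10}$$
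The underlying identity extends to repeated eigenvalues by continuity.

Let $m$ be the image of $\mu_r$ under $\Theta$, and put $L(z):=\int\log|z-\zeta|\,dm(\zeta)$. The function $\log|\Theta[s,\cdot]|$ is harmonic on $|\xi|\le5/4$. So by Lemma 1(b) and the mean value property, its integral against $\mu_r$ is its sum over the eigenvalues. It follows that the last product in (10) equals $\exp(-\sum_jL(z_j))$. Applying the same fact in both variables gives
$$I(m)=I(\mu_r)+\sum_{i,j}\log|\Theta[\lambda_i,\lambda_j]|. \tag{11}$$

**Step 3: sweeping onto the disc.** For $|z|,|\zeta|>1$ let
$$G(z,\zeta):=\log\left|\frac{z\bar\zeta-1}{z-\zeta}\right|,$$
and let $G=0$ otherwise. Form $\tilde m$ from $m$ by replacing each unit mass at $|\zeta|>1$ by the harmonic measure of $\zeta$ on the unit circle. The potential of $\tilde m$ is
$$\tilde L(z)=L(z)-L_0+\int G(z,\zeta)\,dm(\zeta),\qquad L_0:=\int\log^+|\zeta|\,dm .$$
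Since $G$ vanishes on the support of $\tilde m$, and $\int L\,d\tilde m=\int\tilde L\,dm$,
$$I(\tilde m)=I(m)-2nL_0+\iint G\,dm\,dm. \tag{12}$$

The measure $m$ has density at most $Cn^3$ and support in a disc of absolute radius. Inside the unit disc, $\tilde L=L-L_0$. Outside it, $\tilde L$ is the potential of $m$ with its exterior part reflected in the circle. Hence $\tilde L$ is $Cn^3$-Lipschitz.

**Step 4: the Fekete problem.** We claim that, with the supremum over images of the index set,
$$\sup\Big(\sum_{i\ne j}\log|z_i-z_j|-2\sum_j\tilde L(z_j)\Big)=-I(\tilde m)+O(n\log n). \tag{13}$$

For the lower bound, draw the $z_j$ independently from $\tilde m/n$. They are almost surely images of points in the index set. The expectation is $-I(\tilde m)-I(\tilde m)/n$, and $I(\tilde m)\le n^2\log2$.

For the upper bound, let $m'$ be the sum of the uniform probability measures on the circles of radius $n^{-3}$ about the $z_j$. Subharmonicity, and then $I(m'-\tilde m)\le0$, give
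$$\sum_{i\ne j}\log|z_i-z_j|-3n\log n\le I(m')\le2\int\tilde L\,dm'-I(\tilde m).$$
By the Lipschitz bound, $\int\tilde L\,dm'\le\sum_j\tilde L(z_j)+Cn$. This proves (13).

**Step 5: the ratio.** Combine Step 1 with (10)–(13). The terms in $L_0$ cancel, and so do the divided differences, up to $O(n)$. Each model body therefore has log-volume
$$\log\Delta_0-\tfrac12I(\mu_r)-\tfrac12\iint G\big(\Theta(\xi),\Theta(\eta)\big)\,d\mu_r\,d\mu_r+O(n\log n).$$
The first two terms are the same for both bodies. The integrand vanishes unless $\operatorname{Re}\xi,\operatorname{Re}\eta>\sigma$, and in that case it equals
$$\log\left|\frac{\xi+\bar\eta-2\sigma}{\xi-\eta}\right|\ \text{ for }\mathcal V^\sigma,\qquad\log\left|\frac{\sinh\big((\xi+\bar\eta-2\sigma)/2\big)}{\sinh\big((\xi-\eta)/2\big)}\right|\ \text{ for }\mathcal W^\sigma .$$

Let $N(\xi,\eta)$ be the integrand of (6), extended by zero outside the domain of integration. We have shown that
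$$\log\frac{\operatorname{vol}\mathcal V^\sigma}{\operatorname{vol}\mathcal W^\sigma}=\frac12\iint N(\xi-\sigma,\eta-\sigma)\,d\mu_r\,d\mu_r+O(n\log n).$$
By (9), $N$ is $C$-Lipschitz on $|\xi|,|\eta|\le3/2$. Replacing $(\mu_r,\sigma)$ by $(\mu,0)$ thus changes the integral by $O(n^2r)=O(n)$, and leaves $E$. ∎
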